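# On the Limits of Noise in Training Neural Networks: A Sharp Threshold and Annealing to the Wrong Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2019) proved that perturbed gradient descent with noise annealing learns a two-layer non-overlapping convolutional network from Gaussian input, although the loss has a spurious local optimum. We determine how much noise this takes, and show that small changes to the model reverse the conclusion. For $k$ patches of dimension $p$, the critical noise radius is $\pi p+O(1)$, whereas the known sufficient radius was of order $kp^2$. If the patches are normalized, every noise schedule needs exponential time to escape. For a patch distribution within Kullback–Leibler divergence $O(1/p)$ of the Gaussian, annealing converges to the *spurious* optimum from *every* initialization, while plain gradient descent succeeds about half the time. With Gaussian input, stride one and alternating output weights, annealing fails for about half of all teacher filters, even when started at the teacher. All results concern step sizes below an inverse polynomial.

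## 1 Introduction

The success of first order methods on neural networks is often credited to noise. In experiments, noisy gradients improve training (Neelakantan et al., 2015). A common explanation is that noise smooths the loss and erases its bad local optima (Kleinberg et al., 2018).

Zhou et al. (2019) turned this explanation into a theorem for the convolutional network
$$f(Z,w,a)=\sum_{j=1}^k a_j\,\sigma(w^\top Z_j),\qquad \|w\|=1,$$
where $\sigma$ is the ReLU, the patches $Z_j\sim N(0,I_p)$ are independent, and a teacher $(w^*,a^*)$ supplies the labels. Here gradient descent (GD) can end at a spurious local optimum (Du et al., 2018). Zhou et al. evaluate each gradient at a randomly perturbed point. They start with a perturbation of radius $Ckp^2$ and later shrink it, and they show that this recovers the teacher from any initial filter. We ask:

> ***How much noise is needed, and what makes the noise prefer the global optimum?***

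One number answers both questions. A heavily perturbed neuron mostly reports the norm of its patch, so the output layer learns to predict the label from patch norms. The sign of the covariance between a patch's norm and the teacher's activation then decides which optimum is reached. For Gaussian patches this covariance is positive, but only barely.

We study three patch distributions with almost the same noiseless loss. In the table, $\kappa$ is a positive multiple of the covariance, and the teacher satisfies $\mathbf 1^\top a^*=0$.

| Patches | $\kappa$ | GD from a random start | Perturbed GD |
|---|---|---|---|
| Gaussian | $\approx 1/(2p)$ | succeeds with probability $\approx1/2$ | succeeds from every start above radius $\pi p+O(1)$; can be trapped below it |
| Spherical | $0$ | the same | no schedule beats $\approx 1/2$ |
| Tilted | $\approx-1/(2p)$ | the same | fails from every start above radius $\pi p+O(1)$ |

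In the last row, restarts repair GD but cannot repair annealing. We also prove a failure of this kind for Gaussian input with overlapping patches. To our knowledge, these are the first lower bounds for the algorithm of Zhou et al.

Section 2 introduces the models and the algorithm. Section 3 analyzes independent patches, Section 4 treats overlap, and Section 5 discusses related work. The appendices contain complete proofs.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\mathbb S$ is the unit sphere of $\mathbb R^p$. We write $\hat v=v/\|v\|$ and $u_v=\hat v^\top w^*$. Throughout, $X\sim N(0,I_p)$, and $\zeta$ is uniform on the unit ball of $\mathbb R^p$. A subscript denotes smoothing in the filter: $F_\rho(w)=\mathbb E F(w+\rho\zeta)$. The constants $c,C,C_i>0$ are universal, and $p$ exceeds a universal constant.

## 2 Model and Algorithm

### 2.1 Neural Network Models

Let $k\ge2$ and $\|w^*\|=\|a^*\|=1$. For $v\in\mathbb R^p$ and $a\in\mathbb R^k$, the loss is
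$$\mathcal L(v,a)=\tfrac12\,\mathbb E\big(f(Z,v,a)-f(Z,w^*,a^*)\big)^2 .$$
Let $\ell_0=\mathcal L(v,0)$ be the loss of the zero network. For $w\in\mathbb S$ put
$$u=w^\top w^*,\qquad \alpha=a^\top a^*,\qquad a^\perp=a-\alpha a^*.$$
We call the teacher *balanced* if $\mathbf 1^\top a^*=0$.

Until Section 4 the patches are independent copies of a vector $z$ with one of three laws.

- **Gaussian:** $z=X$.
- **Spherical:** $z=\sqrt p\,X/\|X\|$.
- **Tilted:** $z$ has density $(2\pi)^{-p/2}\,r(z)^{p+2}e^{-r(z)^2\|z\|^2/2}$, where
$$r(z)=b\Big(1+\frac{(p+1)u_z^2-1}{p}\Big)$$
and $b>0$ is chosen so that $\mathbb E\,r(X)^2=1$.

**Proposition 2.1.** *All three laws are symmetric with covariance $I$, and $\mathrm{KL}(\text{Gaussian}\,\|\,\text{tilted})=O(1/p)$. For a balanced teacher, each loss has exactly two local minima on $\mathbb S\times\mathbb R^k$. They are $(w^*,a^*)$ and the spurious optimum $(-w^*,\tilde\alpha a^*)$, where $\tilde\alpha=-1/(\pi-1)+O(1/p)$. Moreover, $\mathcal L(w,a)\ge\frac34\ell_0$ whenever $u\le0$.*

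### 2.2 Optimization Algorithm

Perturbed GD starts from $w_0\in\mathbb S$ and $\|a_0\|\le1$. At step $t$ it draws independent $\xi_t\in\mathbb R^p$ and $\epsilon_t\in\mathbb R^k$, uniform on the centered balls of radii $\rho_t$ and $\rho_t'$. It then sets
$$
\begin{aligned}
a_{t+1}&=a_t-\eta_t\nabla_a\mathcal L(w_t+\xi_t,a_t+\epsilon_t),\\
w_{t+1}&=\mathrm{Proj}_{\mathbb S}\big(w_t-\eta_t(I-w_tw_t^\top)\nabla_w\mathcal L(w_t+\xi_t,a_t+\epsilon_t)\big).
\end{aligned}
$$
Our initializations include those of Zhou et al., which require $a_0=0$ for a balanced teacher.

Fix a noise bound $R\ge1$, an accuracy $\gamma\in(0,\frac1{10})$, a confidence parameter $\delta\in(0,1)$ and a horizon $T$. Set
$$N=pkR/\gamma,\qquad P=N^{C},\qquad 0<\eta\le 1/P,\qquad \delta_T=T\,e^{-1/(P\eta)},$$
where the exponent $C$ is sufficiently large. Thus $\delta_T$ is negligible up to horizons exponential in $1/(P\eta)$.

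A *schedule* is any choice of $\eta_t\in(0,\eta]$ and $\rho_t,\rho'_t\in[0,R]$. It may depend on the past and need not be monotone.

An *annealing schedule with initial radius $\rho$* is a schedule that uses $\eta_t=\eta$, $\rho_t=\rho$ and a fixed $\rho_t'=\rho'\ge1/R$ for the first
$$T_1\ge P\eta^{-1}\log(1/\eta)\log(2/\delta)$$
steps. These steps form Phase I. The remaining steps form Phase II and are unrestricted.

## 3 Convergence Analysis

The output layer is driven by the smoothed version of
$$H(v)=2\pi\,\mathrm{Cov}\big(\sigma(v^\top z),\sigma(z^\top w^*)\big).$$
On $\mathbb S$, the function $H_\rho$ depends only on $u$, so we write $H_\rho(u)$. Since $\mathbb E_\zeta\,\sigma(\zeta^\top z)=\frac12\mathbb E|\zeta_1|\,\|z\|$, we may define
$$\kappa=\mathbb E H(\zeta)=\pi\,\mathbb E|\zeta_1|\cdot\mathrm{Cov}\big(\|z\|,\sigma(z^\top w^*)\big).$$

**Theorem 3.1.** *For each of the three laws, all $\rho\ge0$ and all $u\in[-1,1]$,*
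$$\Big|H_\rho(u)-\frac\pi2u-\kappa\rho\Big|\le\min\Big\{0.9,\ \frac{C_1}{\rho}\Big\}.$$
*The Gaussian, spherical and tilted laws have, respectively,*
$$\kappa=\frac1{2p}+O(p^{-2}),\qquad \kappa=0,\qquad \kappa=-\frac1{2p}+O(p^{-2}).$$
*For the last two laws, $H_\rho(u)\le u/2$ whenever $u\le0$.*

So the noise adds a constant $\kappa\rho$ to the signal $\pi u/2$. That constant dominates on the whole sphere once $|\kappa|\rho>\pi/2$, which explains the radius $\pi p$. The proof is in Appendix B.

### 3.1 Staying at the Local Optimum

**Theorem 3.2.** *Let the teacher be balanced, and let $a_0=\alpha_0a^*$ with $\alpha_0\le0$. Consider any schedule, and assume one of the following.*

1. *The patches are Gaussian, $w_0=-w^*$, and $\rho_t\le\pi p-C_0$ for all $t$.*
2. *The patches are spherical or tilted, and $u_0\le-\gamma$.*

*Then, with probability at least $1-\delta_T$, we have $u_t<0$ and $\mathcal L(w_t,a_t)\ge\frac34\ell_0$ for all $t\le T$.*

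Both cases include a start at the spurious optimum. With $\gamma=1/p$, a uniformly random $w_0$ satisfies the condition of case 2 with probability $\frac12-O(p^{-1/2})$. Normalizing the patches therefore removes the whole benefit of noise, whatever its radius.

*Proof Sketch.* While $H_{\rho_t}(u_t)<0$, the output layer is pushed towards $\alpha<0$. While $\alpha<0$, the filter is pushed towards $-w^*$, which keeps $H_{\rho_t}(u_t)$ negative. Breaking this loop requires a large deviation of a martingale. Appendix C gives the proof.

### 3.2 Selecting an Optimum

**Theorem 3.3.** *Consider one of the following.*

1. *The patches are Gaussian, the teacher is arbitrary, and $(w^\infty,a^\infty)=(w^*,a^*)$.*
2. *The patches are tilted, the teacher is balanced, and $(w^\infty,a^\infty)=(-w^*,\tilde\alpha a^*)$.*

*Use an annealing schedule with initial radius $\rho\ge\pi p+C_0$. From every initialization, with probability at least $1-\delta-\delta_T$,*
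$$\|w_t-w^\infty\|\le\gamma\qquad\text{for all } T_1\le t\le T.$$
*On the same event, $\|a_t-a^\infty\|\le Ck\gamma$ at the end of any interval in $[T_1,T]$ on which $\rho_i\le\gamma$ and the step sizes sum to at least $P$.*

The first cases of Theorems 3.2 and 3.3 locate the critical Gaussian radius up to an additive constant. It does not depend on $k$. In the second case, the same schedule abandons the teacher even when it starts there. The next result shows that the noise is the cause.

**Proposition 3.4.** *For a balanced teacher and each of the three laws, run noiseless GD with step size $\eta$ from $a_0=0$ and $u_0\ge3/p$. Then $\|w_t-w^*\|\le\gamma$ and $\|a_t-a^*\|\le Ck\gamma$ for all $t\ge3P/\eta$. A uniformly random $w_0$ has $u_0\ge 3/p$ with probability $\frac12-O(p^{-1/2})$.*

*Proof Sketch of Theorem 3.3.* Let $s$ be the sign of $\kappa$. In Phase I, $H_\rho$ has sign $s$ everywhere, so $\alpha$ acquires sign $s$. The filter leaves the unstable pole $-sw^*$ and moves to $sw^*$. Near that point, $H_{\rho_t}$ has sign $s$ for every radius, so Phase II cannot undo the choice. Appendix C proves both results.

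## 4 Extension to Overlapping Patches

The tilted law depends on $w^*$. We now keep the input Gaussian and change the stride instead.

Let $p$ be odd and $k\ge2p$ be even. Let $x\sim N(0,I_k)$ and $Z_j=(x_{j+1},\dots,x_{j+p})$, with indices modulo $k$. Take $a_j^*=(-1)^j/\sqrt k$, and define $\chi\in\mathbb R^p$ by $\chi_i=(-1)^i$.

We call an annealing schedule *abrupt* if $\rho_t\le1/P$ throughout Phase II. This is the two-epoch form analyzed by Zhou et al. We call it *gradual* if $|\rho_{t+1}-\rho_t|\le\eta_t/P$ for all $t$.

**Theorem 4.1.** *There is a set $\mathcal W\subset\mathbb S$, of uniform measure at least $\frac12-o(1)$ as $p\to\infty$, such that the following holds for every $w^*\in\mathcal W$. Use an abrupt or gradual annealing schedule with initial radius $\rho\ge(pk)^{C_2}$. Start from any point with $|\chi^\top w_0|\le\sqrt p/2$. Then, with probability at least $1-\delta_T$,*
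$$a_t^\top a^*<0\quad\text{and}\quad \mathcal L(w_t,a_t)\ge cp^{-8}\qquad\text{for all }T_1\le t\le T.$$
*The condition on $w_0$ holds at the teacher, and on all of $\mathbb S$ except a fraction $2e^{-p/8}$.*

In particular, $\|a_t-a^*\|\ge1$, however slowly the noise is removed.

*Proof Sketch.* The norm of a patch now also correlates with the teacher's activations on neighboring patches, whose output weights alternate in sign. This gives
$$\kappa=\frac1{2p}\sum_{l=1}^p(-1)^{l-1}(w_l^*)^2+O(p^{-2}),$$
which is negative for about half of all filters. Phase I then makes $\alpha$ negative. In Phase II the smoothed loss stays below $\ell_0$, so $\alpha$ cannot return to zero. Appendix D gives the proof.

## 5 Discussions

**Comparison with Zhou et al. (2019).** We follow their division into two phases and their order of argument, with the output layer first. They also found that smoothing a Gaussian neuron gains a correlation of order $1/p$. We identify this gain as a covariance with the patch norm, and derive the threshold and the counterexamples from it.

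**Normalization of the Perturbed Filter.** We take their definition of the update literally. Their appendix evaluates $\nabla_a\mathcal L$ as if $w+\xi$ had unit norm. This replaces $H_\rho$ by $\mathbb E\,g(u_{w+\xi})-1$, with $g$ as in (A.1).

That quantity changes sign at the same radius. For $\rho\ge p$, the direction $\theta$ of $w+\xi$ has density $(1-\rho^{-2})^{p/2}\exp\big(p\,\mathrm{arsinh}(t/\sqrt{\rho^2-1})\big)$ on $\mathbb S$, where $t=\theta^\top w$. The even part of this density is $1+O(t^2+1/p)$, and its odd part is $pt/\rho+O(|t|^3+|t|/p)$. Hence
$$\mathbb E\,g(u_{w+\xi})-1=\frac{\pi u}{2\rho}+\frac1{2p}+O(p^{-2}).$$

**Scope.** We have not optimized the exponent in $P$, so our step sizes may be smaller than those of Zhou et al. We claim no improvement in the iteration count. Large steps, which can act as random restarts, are not covered. The loss gap is a constant fraction of $\ell_0$ in Section 3, but only inverse polynomial in Theorem 4.1.

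**Smoothing and Annealing.** Hazan et al. (2016) and Kleinberg et al. (2018) prove convergence under assumptions on the smoothed objective. Anandkumar et al. (2017) and Damian et al. (2023) show that smoothing strengthens weak signals in tensor PCA and single-index models. It is folklore that smoothing can favor a wide, non-global minimum of a hand-built function. Our tilted example does this on a realizable network, in a landscape nearly identical to one where annealing succeeds. Ozgul et al. (2026) prove an exponential gain from learning rate decay on block-separable functions. Their mechanism is barrier crossing at large steps, which differs from the smoothing studied here.

**Other Related Works.** Du et al. (2018) remark that their analysis of GD extends to rotation invariant inputs. Theorem 3.2 shows that the annealing guarantee does not. Brutzkus and Globerson (2017) give an overlapping example, with fixed output weights, that traps noiseless GD with probability at least $1/4$. They suggest restarts as a remedy, whereas the failure in Theorem 4.1 survives restarts. Du and Goel (2018) learn certain overlapping networks with a different algorithm. Lemma A.1 is a standard drift argument in the spirit of Hajek (1982).

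## A Preliminaries

We use the arc-cosine formula of Cho and Saul (2009):
$$2\pi\,\mathbb E\,\sigma(v^\top X)\sigma(v'^\top X)=\|v\|\|v'\|\,g(\hat v^\top\hat v'),\qquad g(t)=1+\tfrac\pi2t+h(t),\tag{A.1}$$
where $h(t)=t\arcsin t+\sqrt{1-t^2}-1$. We have $g'(t)=\pi-\arccos t$ and $g''(t)=(1-t^2)^{-1/2}$. So the Taylor coefficients $c_n$ of $g$ are nonnegative, $c_2=\frac12$, and $c_n\ge cn^{-5/2}$ for even $n\ge2$.

**Order of constants.** The symbol $\Pi$ denotes a quantity between $1$ and a fixed power of $N$. It may change from line to line. We take $\beta$ to be a sufficiently high negative power of $N$, and choose $P$ last. No $\Pi$ depends on $\beta$, $P$ or $\eta$.

**Common structure.** The following facts hold in both models, by the formulas in Appendices B and D. The loss is quadratic in $a$, and its Hessian $K(v)$ satisfies
$$K_{jj}(v)=\tfrac12\|v\|^2,\qquad \lambda\|v\|^2I\preceq K(v)\preceq\tfrac k2\|v\|^2I.\tag{A.2}$$
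Here $\lambda=\frac13$ for independent patches and $\lambda=cp^{-8}$ for overlapping ones. For $\|v\|\le R+2$ and $\|a\|\le\Pi$, the gradient of $\mathcal L$ is bounded by $\Pi$ and has local Lipschitz constant at most $\Pi/\|v\|$. Since $1/\|v\|$ is superharmonic, $\nabla\mathcal L_\rho$ is $\Pi$-Lipschitz near the sphere.

Averaging over $\epsilon_t$ adds a multiple of $\|w+\xi_t\|^2$ to the loss. The mean gradient of this term is parallel to $w$ and is projected out. So the mean update direction is $-\operatorname{grad}\mathcal L_{\rho_t}$, where $\operatorname{grad}$ is the gradient on $\mathbb S\times\mathbb R^k$.

The *drift* of a function $F(w,a)$ is $D_F=-\langle\nabla F,\operatorname{grad}\mathcal L_{\rho_t}\rangle$. We track $O(1)$ functions: fixed linear and quadratic functions, the loss $\mathcal L$, and, for gradual schedules, $\mathcal L_{\rho_t}$. Write $F_t$ for the value at step $t$, and put $\theta_{t',t}=\sum_{i=t'}^{t-1}\eta_i$.

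**Lemma A.1.** *With probability at least $1-\delta_T$, and surely in the absence of noise, the following hold for every tracked $F$ and all $t'\le t\le T$.*

*(a) Each step changes $F$ by at most $\beta$, and*
$$\Big|F_t-F_{t'}-\sum_{i=t'}^{t-1}\eta_iD_{F,i}\Big|\le\beta(1+\theta_{t',t}).$$

*(b) Let $\Delta\ge2\beta$. If $D_{F,i}\le-\Delta$ for every $i\in[t',t)$ with $F_i>x$, then*
$$F_t\le\max\{x+2\beta,\ F_{t'}+\beta-\Delta\theta_{t',t}/2\}.$$

*(c) $\|a_t\|^2\le1+(1+2\ell_0)/\lambda$. For independent patches and a balanced teacher, $\|a_t\|\le3$.*

*Proof.* Stop the process when (c) first fails. Up to that time,
$$F_{i+1}-F_i=\eta_i(D_{F,i}+e_i+e_i'),$$
where $e_i$ is a martingale difference bounded by some $M\le\Pi$, and $|e'_i|\le\Pi(\eta+1/P)\le\beta/2$. The term $1/P$ accounts for the change of radius in $\mathcal L_{\rho_t}$.

Put $\nu=\beta/(\eta M^2)$. By Hoeffding's lemma, $\exp\big(\nu\sum_{i=t'}^{t-1}\eta_i(\pm e_i-\beta/2)\big)$ is a supermartingale in $t$. It reaches $e^{\nu\beta}$ with probability at most $e^{-\nu\beta}$. A union bound over $t'$, $F$ and the sign gives (a).

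For (b), if $F_i>x$ throughout $[t',t)$, apply (a). Otherwise, apply (a) starting just after the last index with $F_i\le x$.

For (c), let $f$ and $y$ be the outputs of the student $(w+\xi_t,a)$ and of the teacher. The drift of $\|a\|^2$ is
$$-2\,\mathbb E f(f-y)\le\mathbb Ey^2-\mathbb Ef^2\le2\ell_0-\lambda(1+\rho_t^2/2)\|a\|^2.\tag{A.3}$$
By (b), the process is not stopped up to time $T$. Finally, $2\ell_0\le k/2$ in general, and $2\ell_0\le\frac12$ for a balanced teacher with independent patches. ∎

From now on we work on this event.

## B The Landscape for Independent Patches

Choose coordinates with $w^*=e_1$. Put $m(v)=\sqrt{2\pi}\,\mathbb E\,\sigma(v^\top z)$ and $G(v)=\|v\|g(u_v)$.

### B.1 The Loss

Let $F$ be positively homogeneous of degree $n$. For the tilted law, the radial substitution $X=r(z)z$ gives
$$\mathbb EF(z)=\mathbb E\big[r(X)^{2-n}F(X)\big].$$
Thus homogeneous functions of degree two have their Gaussian means. The same is true for the spherical law. In particular, (A.1) holds for all three laws, and all have covariance $I$.

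Since $\mathbb E\|X\|^3=(p+1)\mathbb E\|X\|$,
$$\mathbb E\big[(p+1)u_X^2\,\sigma(v^\top X)\big]=\mathbb E\big[X_1^2\,\sigma(v^\top X)\big]=\|v\|(1+u_v^2)/\sqrt{2\pi}.$$
Therefore, for all three laws,
$$m(v)=b\|v\|(1+\mu u_v^2)=\sqrt{2\pi}\,b\,\mathbb E\big[(1-\mu+\mu X_1^2)\,\sigma(v^\top X)\big],\tag{B.1}$$
with the following parameters.

- Gaussian: $\mu=0$ and $b=1$.
- Spherical: $\mu=0$ and $b^2=p/(\mathbb E\|X\|)^2=1+\frac1{2p}+O(p^{-2})$.
- Tilted: $\mu=1/p$ and $b=1+O(p^{-2})$.

Expanding the square gives
$$
\begin{gathered}
\mathcal L(v,a)=\ell_0+\tfrac12a^\top K(v)a-\tfrac1{2\pi}\big[H(v)\alpha+m(v)m(w^*)(\mathbf 1^\top a)(\mathbf 1^\top a^*)\big],\\
2\pi K(v)=\big(\pi\|v\|^2-m(v)^2\big)I+m(v)^2\mathbf 1\mathbf 1^\top,\qquad H(v)=G(v)-m(v)m(w^*).
\end{gathered}\tag{B.2}
$$
Since $(\pi-1)/(2\pi)>\frac13$, this yields (A.2).

### B.2 Proof of Theorem 3.1

Write $H(v)=\frac\pi2v_1+\Psi(v)$, where
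$$\Psi(v)=\|v\|h(u_v)+\big(\|v\|-m(v)m(w^*)\big).$$
The function $\Psi$ is even and homogeneous of degree one, so $\Psi_\rho(0)=\kappa\rho$. The gradient of its first term is
$$h(u_v)\,\hat v+\arcsin(u_v)\,(w^*-u_v\hat v).$$
These two vectors are orthogonal. The first has norm at most $\pi/2-1$. The second has norm at most $\max_{0\le\vartheta\le\pi/2}\vartheta\cos\vartheta\le\pi^2/16$. So their sum has norm below $0.85$. The second term of $\Psi$ has gradient $O(1/p)$. Hence $\Psi$ is $0.9$-Lipschitz, and $|\Psi_\rho(w)-\kappa\rho|\le0.9$.

Since $\arcsin u_v=\pi/2-\angle(v,w^*)$, the gradient $\nabla\Psi$ has local Lipschitz constant $C/\|v\|$. Also,
$$\sup_x\mathbb E\|x+\rho\zeta\|^{-1}=\mathbb E\|\rho\zeta\|^{-1}\le2/\rho .$$
So $\nabla\Psi_\rho$ is $(C/\rho)$-Lipschitz. It vanishes at $0$ by evenness, and therefore $|\Psi_\rho(w)-\kappa\rho|\le C_1/\rho$.

For the spherical law, $\kappa=0$ because $\|z\|$ is constant. For the other two, $h(t)=t^2/2+O(t^4)$ gives
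$$\kappa=\frac p{p+1}\Big[\frac1{2p}+O(p^{-2})+1-b^2(1+\mu)\Big(1+\frac\mu p\Big)\Big],$$
which has the stated values.

For the last claim, let $\phi=\arccos u$, and let $\partial$ denote the derivative at $w$ along $w^*-uw$. Define $J=J_\rho(u)$ by $\partial G_\rho=J(1-u^2)$. Let $x$ and $y$ be the coordinates of $X$ along $w$ and $(w^*-uw)/\sin\phi$. Put
$$\omega=\Pr\nolimits_\zeta\big(x+\rho\zeta^\top X>0\big).$$
Then $\omega$ depends only on $x$ and $\|X\|$. Moreover, $\omega-\frac12$ is odd in $x$ and has the sign of $x$. Differentiating (A.1) and averaging over the sign of $y$ gives
$$J\sin\phi=\pi\,\mathbb E\Big[\omega\,|y|\big(\sigma(ux+|y|\sin\phi)-\sigma(ux-|y|\sin\phi)\big)\Big].$$
The integrand is nonnegative, and $\omega\ge\frac12\mathbf 1\{x>0\}$. Comparison with $\rho=0$ gives
$$J\ge\tfrac12(\pi-\phi)\ge\tfrac12\sqrt{1-u^2}.\tag{B.3}$$
Replacing $\omega$ by $\frac12$ would give $J=\pi/2$. The difference of the two ReLUs is nondecreasing in $ux$. Pairing $x$ with $-x$ therefore shows that $J-\pi/2$ has the sign of $u$.

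For the spherical law, $H_\rho'(u)=J$, so $H_\rho(u)-\pi u/2$ is smallest at $u=0$. Its mean over uniform $w$ is zero, because $\mathbb E_{w,\zeta}\,\sigma((w+\rho\zeta)^\top z)$ does not depend on $z$. Thus $H_\rho(0)\le0$. For $u\le0$, (B.3) and the convexity of $g$ now give
$$H_\rho(u)\le\tfrac12\big(g(u)-1\big)\le u/2 .$$
By (B.1), the tilted $H$ is pointwise at most the spherical $H$. ∎

### B.3 The Drift of the Filter

**Lemma B.1.** *We have $J\ge1$ when $\rho\ge p$. Moreover,*
$$\operatorname{sign}(\alpha)\,D_u\ge\frac{|\alpha|}{4\pi}\,J\,(1-u^2)$$
*whenever $\mu=0$. For the tilted law this inequality holds if the teacher is balanced, $\|a\|\le3$, $k\|a^\perp\|^2\le\alpha^2$, and either $\alpha<0$ or $u\ge-\frac12$.*

*Proof.* Suppose that $F$ is even, is invariant under orthogonal maps fixing $w^*$, and has an $L$-Lipschitz gradient. Then $\nabla F(uw^*)$ is a multiple of $w^*$ of norm at most $L$. It is within $L\sin\phi$ of $\nabla F(w)$. Hence
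$$|\partial F|\le2L(1-u^2).\tag{B.4}$$
Applied to the smoothing of $\|v\|h(u_v)$, this gives $|J-\pi/2|\le C/\rho$ and the first claim.

If $\mu=0$, then (B.2) gives $2\pi D_u=\alpha J(1-u^2)$. In the tilted case,
$$2\pi D_u=\alpha J(1-u^2)-\alpha\,m(w^*)\,\partial m_\rho+\tfrac12\big(\|a\|^2-(\mathbf 1^\top a)^2\big)\,\partial(m^2)_\rho .$$
The hypotheses give $0\le\|a\|^2-(\mathbf 1^\top a)^2\le6|\alpha|$. Differentiating (B.1) gives
$$\partial m_\rho=2b\mu u(1-u^2)\cdot\sqrt{2\pi}\,\mathbb E[xy^2\omega],$$
and the last factor lies in $[0,1]$. Expanding $m^2$ and applying (B.4) to the smoothing of $v_1^4/\|v\|^2$ gives
$$\partial(m^2)_\rho=b^2\mu\big(4u+O(\mu)\big)(1-u^2).$$
If $u\ge-\frac12$, then $J\ge\pi/6$, while the last two terms of $2\pi D_u$ are $O(|\alpha|(1-u^2)/p)$. If $u<-\frac12$ and $\alpha<0$, all three terms are nonpositive. ∎

### B.4 Proof of Proposition 2.1

The variable $r=r(X)$ lies in $[\frac12,3]$ and is independent of $\|X\|$. It satisfies $\mathbb Er^2=1$ and $\mathbb E(r-1)^2=O(p^{-2})$. So the divergence equals
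$$-(p+2)\,\mathbb E\log r=\tfrac{p+2}2\,\mathbb E\big[r^2-1-\log r^2\big]=O(1/p).$$

For a balanced teacher, put $V=\pi-m(w)^2$. The unique minimizer over $a$ is $(H/V)a^*$, with loss $\ell_0-H^2/(4\pi V)$. The function $H$ is negative for $u<0$ and increasing on $[0,1]$, and
$$H\ge\tfrac\pi2u-2.1/p.\tag{B.5}$$
So $H$ has a single zero $u^\circ\ge0$. By Lemma B.1 with $\rho=0$, the minimized loss increases strictly on $[-1,u^\circ]$ and decreases strictly on $[u^\circ,1]$. This gives exactly two local minima.

Finally, $V=\pi-1+O(1/p)$, $4\pi\ell_0=\pi-1+O(1/p)$ and $H(-w^*)=-1+O(1/p)$. For $u\le0$ we have $|H|\le1+O(1/p)$. The remaining claims follow, since $1-(\pi-1)^{-2}>\frac34$. ∎

## C The Dynamics for Independent Patches

Let $s\in\{\pm1\}$. Assume that the teacher is balanced, or that the patches are Gaussian and $s=1$. Put $d=N^{-2}$ and $\alpha_*=d/(4\pi kR^2)$.

### C.1 Technical Lemmas

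**Lemma C.1.** *There is $\Theta\le\Pi$ such that the following hold whenever $sH_{\rho_i}(u_i)\ge d$ for all $i<t$.*

*(a) If $\theta_{0,t}\ge\Theta$, then $s\alpha_t\ge\alpha_*$. For a balanced teacher, also $k\|a_t^\perp\|^2\le\alpha_*^2$.*

*(b) If the teacher is balanced, $a_0^\perp=0$ and $s\alpha_0\ge0$, then $s\alpha_t\ge-2\beta$ and $\|a_t^\perp\|^2\le5\beta$.*

*Proof.* Split $a^*=a^{(1)}+a^{(2)}$, with $a^{(1)}\perp\mathbf 1$ and $a^{(2)}\parallel\mathbf 1$. The matrix $K_\rho$ acts on $a^{(j)}$ as a scalar $\lambda_j\in[\frac13,kR^2]$. Put
$$F^{(j)}=-s\,a^\top a^{(j)}+2\alpha_*\|a^{(j)}\|^2.$$
By (B.2), its drift is at most $-\lambda_jF^{(j)}$; the term containing $\mathbf 1^\top a^*$ either vanishes or is negative. Lemma A.1(b) with $x=\alpha_*/4$ gives $F^{(j)}_t\le\alpha_*/2$ once $\theta_{0,t}\ge\Pi$. Summing over $j$ gives $s\alpha_t\ge\alpha_*$.

For a balanced teacher, the drift of $\|a^\perp\|^2$ is at most $-\frac23\|a^\perp\|^2$. Apply Lemma A.1(b) with $x=\alpha_*^2/(2k)$ for (a), and with $x=3\beta$ for (b). Finally, the drift of $-s\alpha$ is at most $-d/(2\pi)$ whenever $-s\alpha>0$, which gives the rest of (b). ∎

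Suppose that Lemma C.1(a) applies, and that $\mu=0$, or $s=-1$, or $u\ge0$. Then Lemma B.1 and (B.3) give
$$sD_u\ge\frac{\alpha_*}{8\pi}(1-u^2)^{3/2}\ge1/\Pi\qquad\text{whenever }|u|\le1-d/2.\tag{C.1}$$

**Lemma C.2.** *Let the teacher be balanced, with $a_0^\perp=0$, $s\alpha_0\ge0$ and $su_0\ge d$. Suppose that $sH_{\rho_t}(u)\ge d$ for all $t$ and all $u$ with $su\ge su_0-d$. Then $su_t\ge su_0-d$ for all $t\le T$, and $su_t\ge1-d$ once $\theta_{0,t}\ge\Pi$.*

*Proof.* We use induction on $t$, so that Lemma C.1 applies up to time $t$. Let $t_0$ be the first time with $\theta_{0,t_0}\ge\Theta$.

Before $t_0$, Lemma C.1(b) leaves two cases. If $s\alpha\ge\sqrt{5k\beta}$, then Lemma B.1 gives $sD_u\ge0$. Otherwise $\|a\|\le\Pi\sqrt\beta$, and so $|D_u|\le\Pi\sqrt\beta$. By Lemma A.1(a),
$$su_t\ge su_0-\Pi\sqrt\beta\ge su_0-d/2\qquad\text{for }t\le t_0.$$
For $t>t_0$, apply (C.1) and Lemma A.1(b) to $-su$, with $x=-1+d/2$. ∎

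**Lemma C.3.** *In Theorem 3.3, let $s=\operatorname{sign}\kappa$. Outside an event of probability $\delta$, there is $t_1\le T_1/2$ with $\theta_{0,t_1}\ge\Theta$ and $su_{t_1}\ge-\frac12$.*

*Proof.* For large $C_0$, Theorem 3.1 gives, for every $u$,
$$sH_\rho(u)\ge|\kappa|\rho-\tfrac\pi2-C_1/\rho\ge1/p.\tag{C.2}$$
So Lemma C.1(a) applies in Phase I from time $t_0=\lceil\Theta/\eta\rceil$.

Put $Y=1+su$. Consider any state with $Y\le\frac12$ that satisfies the conclusions of Lemmas A.1(c) and C.1(a). Let $U$ be the projected perturbed gradient in $w$, and let $M\in[1,\Pi]$ bound $\|U\|$.

We first bound the noise from below. Fix $\xi$ and a unit vector $n\perp w$. Then $n^\top U$ is a quadratic polynomial in $\epsilon$. By (A.2), the matrix of its quadratic part has trace $k\,n^\top\xi/2$. Its covariance with $\|\epsilon\|^2$ is therefore $\frac12(n^\top\xi)\operatorname{Var}\|\epsilon\|^2$. Apply Cauchy–Schwarz and sum over an orthonormal basis of $w^\perp$:
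$$\mathbb E\|U\|^2\ge\nu:=\frac{(p-1)\rho^2}{4(p+2)}\cdot\frac{4k\rho'^4}{(k+2)^2(k+4)}\ge1/\Pi .$$

Normalization divides the updated filter by $\sqrt{1+\eta^2\|U\|^2}$. Since $su\le-\frac12$, the next value of $Y$ is
$$Y'=Y-\eta s\,U^\top w^*+\vartheta\eta^2\|U\|^2\qquad\text{for some }\vartheta\in[\tfrac1{16},1].$$
Put $c_*=\alpha_*/(4\pi)$. Lemma B.1 with $J\ge1$, and the bound $|U^\top w^*|\le M\sqrt{2Y}$, give
$$\mathbb E(Y'-Y)\ge\eta c_*Y+\eta^2\nu/16,\qquad (Y'-Y)^2\le4\eta^2M^2Y+2\eta^4M^4.$$
Let $y_0=8\eta M^2/c_*$. Then $|Y'-Y|\le(Y+y_0)/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
$$\mathbb E\log\frac{Y'+y_0}{Y+y_0}\ge\frac{\eta c_*Y/2+\eta^2\nu/32}{Y+y_0}\ge\frac\eta\Pi .$$

The function $\log(Y+y_0)$ ranges over an interval of length at most $\log(1/\eta)$. By optional stopping, the expected time to leave the set of such states is at most $\Pi\eta^{-1}\log(1/\eta)$, from any of them. Markov's inequality over $\lceil\log_2(1/\delta)\rceil$ successive blocks shows that the set is left by time $T_1/2$, except with probability $\delta$. On the event of Lemma A.1, it can only be left through $Y>\frac12$. ∎

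### C.2 Proof of Theorem 3.2

In case 1, we claim that
$$\kappa\rho+\min\{0.9,C_1/\rho\}\le\tfrac\pi2-1/p\qquad\text{for all }\rho\le\pi p-C_0.$$
For $\rho\le p/2$, the left side is at most $1.4$. Otherwise it is at most $\frac\pi2+(C-C_0/3)/p$, and the claim holds for large $C_0$. Theorem 3.1 then gives $H_{\rho_t}(u)\le-d$ for $u\le-1+d$.

In case 2, Theorem 3.1 gives $H_{\rho_t}(u)\le-\gamma/4\le-d$ for $u\le u_0+d$.

In both cases, apply Lemma C.2 with $s=-1$, and then Proposition 2.1. ∎

### C.3 Proofs of Theorem 3.3 and Proposition 3.4

Take $s$ and $t_1$ from Lemma C.3. We show by induction that
$$su_t\ge\min\big\{1-d,\ -\tfrac12-\beta+\theta_{t_1,t}/\Pi\big\}\qquad\text{for }t_1\le t\le T.$$
For $t\ge T_1$, the right side equals $1-d$.

The hypothesis of Lemma C.1 holds at all earlier times. In Phase I this is (C.2). In Phase II it follows from the induction hypothesis and $s\kappa>0$, because
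$$sH_{\rho_i}(u_i)\ge\tfrac\pi2(1-d)-0.9\ge d .$$
So (C.1) applies, and Lemma A.1(b) with $F=-su$ and $x=-1+d/2$ completes the induction. Thus $\|w_t-sw^*\|^2\le2d\le\gamma^2$ for $t\ge T_1$.

Now suppose that $\|w_t-w^\infty\|\le\gamma$ and $\rho_t\le\gamma$. Since $\nabla_a\mathcal L(w^\infty,a^\infty)=0$, formula (B.2) gives $\|\nabla_a\mathcal L_{\rho_t}(w_t,a^\infty)\|\le Ck\gamma$. The drift of $\|a-a^\infty\|^2$ is then at most
$$-\tfrac23\|a-a^\infty\|^2+2Ck\gamma\|a-a^\infty\|.$$
Lemma A.1(b) gives the claim about $a_t$.

For Proposition 3.4, (B.5) gives $H\ge d$ on $u\ge2/p$. Apply Lemma C.2 with $s=1$, followed by the previous paragraph. ∎

## D Proof of Theorem 4.1

### D.1 The Loss and the Set of Teachers

For $|j|<p$, define $w^{(j)}\in\mathbb R^p$ by $w^{(j)}_i=w^*_{i-j}$, where entries outside $1,\dots,p$ are zero. Let $\Gamma(v)$ be the correlation matrix of $(v^\top Z_j)_j$. It is circulant, so $a^*$ is an eigenvector of it and of $K_\rho$. By (A.1),
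$$\mathcal L(v,a)=\ell_0+\tfrac12a^\top K(v)a-\frac{\alpha H(v)}{2\pi},\qquad K_{ij}(v)=\frac{\|v\|^2}{2\pi}\,g(\Gamma_{ij}(v)).$$
Here $H(v)=\Lambda e^\top v+\Psi(v)$, where $\|e\|=1$, $\Lambda\ge0$ and
$$\Lambda e=\tfrac\pi2(\chi^\top w^*)\chi,\qquad \Psi(v)=\|v\|\sum_{|j|<p}(-1)^j\,h(\hat v^\top w^{(j)}).$$
Put $\kappa=\mathbb E\Psi(\zeta)$ and $B=\max_{v\in\mathbb S}\sum_j(v^\top w^{(j)})^2$. Let $\mathcal W$ be the set of filters with
$$\Lambda\ge\max\{p^{1/4},30B\},\qquad |\chi^\top w^*|\le\sqrt p/2,\qquad |w_1^*|,|w_p^*|\ge1/p,\qquad -1/p\le\kappa\le-p^{-2}.$$

**Lemma D.1.** *The set $\mathcal W$ has measure at least $\frac12-o(1)$.*

*Proof.* For uniform $w^*$, the variable $\chi^\top w^*$ converges in law to $N(0,1)$. Parseval's identity on $\mathbb Z_{2p}$ gives
$$B\le\max_n\Big|\sum_l w_l^*e^{\mathrm i\pi nl/p}\Big|^2.$$
By concentration on the sphere, this is $O(\log p)$ with probability $1-o(1)$. So the first three conditions hold with probability $1-o(1)$.

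Put $E_j=\|w^{(j)}\|^2$. Then $\mathbb E\,h(\hat\zeta^\top w^{(j)})=E_j/(2p)+\psi(E_j)$, where $\psi$ is nondecreasing and $0\le\psi\le Cp^{-2}$. The sequence $E_j$ is monotone on each side of $j=0$, so $\sum_j(-1)^j\psi(E_j)=O(p^{-2})$.

The term $(w_l^*)^2$ appears in $E_j$ exactly when $1-l\le j\le p-l$. Since $p$ is odd,
$$\sum_j(-1)^jE_j=\sum_l(-1)^{l-1}(w_l^*)^2=:\Xi .$$
Hence $\kappa=\Xi/(2p)+O(p^{-2})$. Now $|\Xi|\le1$, and $\sqrt p\,\Xi$ converges in law to $N(0,2)$. So the last condition holds with probability tending to $\frac12$. ∎

Fix $w^*\in\mathcal W$ and put $q=e^\top w$.

**Lemma D.2.** *The bounds (A.2) hold with $\lambda=cp^{-8}$. For $w\in\mathbb S$ and every radius $r$, the following also hold.*

*(a) $|H_r(w)-\Lambda q-\kappa r|\le\Lambda/10$.*

*(b) $|D_q|\le\Lambda|\alpha|+Cp^2\|a\|^2$. If $|q|\le\frac34$, then*
$$\operatorname{sign}(\alpha)D_q\ge\frac{\Lambda|\alpha|}{6\pi}-Cp^2\|a\|^2.$$

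*(c) If $r\ge p$, then $K_r(w)\succeq cr^2I$.*

*(d) If $\alpha\le0$, then $\mathcal L(w,a)\ge cp^{-8}$.*

*Proof.* Let $S$ be the nilpotent shift on $\mathbb R^p$. Each row of $\Gamma(v)$ has at most $2p$ nonzero off-diagonal entries, each of the form $\hat v^\top S^j\hat v$ with $j\ge1$. For $A=\pm S^j$ we have $A^p=0$, so $1\le p\|\hat v-A\hat v\|$. This gives
$$|\hat v^\top S^j\hat v|\le1-1/(2p^2).\tag{D.1}$$
For $n=2p^3$, diagonal dominance shows that the entrywise power satisfies $\Gamma^{\circ n}\succeq I/2$. Every entrywise power is positive semidefinite, by the Schur product theorem. Hence $K(v)\succeq c_n\|v\|^2I/(4\pi)$, which gives (A.2).

(a) With $t_j=\hat v^\top w^{(j)}$,
$$\nabla\Psi(v)=\sum_j(-1)^j\Big[\arcsin(t_j)\,w^{(j)}+\big(\sqrt{1-t_j^2}-1\big)\hat v\Big].$$
Its norm is at most $(\frac\pi2+1)B\le\Lambda/10$. Since $\Psi_r(0)=\kappa r$, part (a) follows.

(b) For $|q|\le\frac34$, the same gradient bound gives
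$$\langle e-qw,\nabla H_r\rangle\ge\Lambda\big(\tfrac7{16}-\tfrac1{10}\big)\ge\Lambda/3 .$$
Each entry of $K$ is even, and by (D.1) its Hessian is $O(p)$. So each entry of $K_r$ has gradient $O(p)$ on $\mathbb S$, uniformly in $r$. At most $2p$ entries per row have a nonzero tangential gradient. The tangential gradient of $a^\top K_ra$ is therefore at most $Cp^2\|a\|^2$. Both bounds follow.

(c) The function $\theta^\top S^j\theta$ is $2$-Lipschitz on $\mathbb S$ with mean zero, so its fourth moment is $O(p^{-2})$. For $v=w+r\zeta$ we have $\|\hat v-\hat\zeta\|\le2/\|r\zeta\|$. So the off-diagonal entries of $\mathbb E[\|v\|^2\Gamma(v)^{\circ4}]$ are $O(r^2/p^2)$, while its diagonal entries are at least $r^2/2$. Diagonal dominance and $c_4>0$ give (c).

(d) Expand $\mathcal L$ using the Taylor series of $g$. Each degree contributes a nonnegative amount, again by the Schur product theorem. Keeping only degree $n=2p^3$ gives
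$$\frac{4\pi\mathcal L}{c_n}\ge\frac{\|a\|^2}2-2\alpha\sum_j(-1)^j(w^\top w^{(j)})^n+\frac12 .$$
The term $j=0$ contributes nonnegatively. For $j\ne0$ we have $E_j\le1-p^{-2}$, so $|w^\top w^{(j)}|^n\le e^{-p}$. The right side is thus at least $\frac14$. ∎

### D.2 Phase I

Let $Q$ denote a fixed power of $pk$, independent of $\rho$, which may change from line to line. We choose $C_2$ large in terms of these powers. By Lemmas A.1(c) and D.2(b), $|D_q|\le Q$ at all times.

By (A.3), the drift of $\|a\|^2$ is at most $-\sqrt\rho/Q$ whenever $\|a\|^2>\rho^{-3/2}$. The drift of $\alpha$ is $-(a^{*\top}K_\rho a^*)\alpha+H_\rho/(2\pi)$. Here $K_\rho\preceq k\rho^2I$, and $H_\rho\le-\rho/(2p^2)$ by Lemma D.2(a). So this drift is at most $-\rho/(8\pi p^2)$ whenever $\alpha>-1/(8\pi kp^2\rho)$.

By Lemma A.1(b), once $\theta_{0,t}\ge Q/\sqrt\rho$, and for the rest of Phase I,
$$\alpha_t\le-\frac1{Q\rho},\qquad\|a_t\|^2\le2\rho^{-3/2}.\tag{D.2}$$
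Before that time $q$ moves by at most $Q/\sqrt\rho+2\beta$, so it stays below $0.6$. Afterwards, Lemma D.2(b) gives $D_q\le-1/(Q\rho)$ on $|q|\le\frac34$. Induction with Lemma A.1(b) yields $q_{T_1}\le-\frac12$.

Put $r_t=0$ for an abrupt schedule and $r_t=\rho_t$ for a gradual one. Define
$$\Phi=\mathcal L_{r_t}-\ell_0=\tfrac12a^\top K_{r_t}a-\frac{\alpha H_{r_t}}{2\pi}.$$
Let $\tau$ be a sufficiently high negative power of $N$, chosen before $\beta$. We claim that $\Phi_{T_1}\le-3\tau$.

In the abrupt case, $H(w_{T_1})\le-0.4\Lambda$, so (D.2) gives $\Phi_{T_1}\le-1/(Q\rho)$. In the gradual case, (D.2) gives
$$a^\top\nabla_a\Phi=\Phi+\tfrac12a^\top K_\rho a\ge\Phi+1/Q .$$
So while (D.2) holds, the drift of $\Phi$ is at most $-1/Q$ whenever $\Phi>-4\tau$. Lemma A.1(b) proves the claim.

### D.3 Phase II

We prove by induction that, for $T_1\le t\le T$,
$$\alpha_t<0,\qquad\Phi_t\le-\tau,\qquad q_t\le\tfrac34 .$$
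Consider any state with these properties, and write $r=r_t$.

*The sign of $\alpha$.* Since $\Phi\le-\tau$, we have $\alpha H_r\ge2\pi\tau$. So $H_r<0$ and $|\alpha|\ge\tau/\Pi>\beta$. One step therefore cannot change the sign of $\alpha$.

*The bound on $\Phi$.* Suppose that $\Phi>-2\tau$ and $\|\operatorname{grad}\Phi\|<\tau$. The identities
$$\tfrac12a^\top K_ra=a^\top\nabla_a\Phi-\Phi,\qquad \frac{H_r}{2\pi}\,a^*=K_ra-\nabla_a\Phi$$
give $\|a\|^2\le\Pi\tau$ and $|H_r|\le\Pi\sqrt\tau$, with $\Pi$ independent of $\tau$. Hence $|\alpha|\ge\sqrt\tau/\Pi$. Since $\kappa<0$ and $|H_r|$ is small, Lemma D.2(a) gives $q\ge-\frac34$. Lemma D.2(b) then gives
$$\|\operatorname{grad}\Phi\|\ge\sqrt\tau/\Pi-\Pi\tau>\tau,$$
a contradiction. So the drift of $\Phi$ is at most $-\tau^2+\Pi/P\le-\tau^2/2$ whenever $\Phi>-2\tau$. The term $\Pi/P$ covers the difference between $\mathcal L_{\rho_t}$ and $\mathcal L$ in the abrupt case. Lemma A.1(b) gives $\Phi_t\le-2\tau+2\beta$.

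*The bound on $q$.* Suppose that $q>\frac12$. By Lemma D.2(a),
$$0>H_r\ge0.4\Lambda-r/p .$$
So $r\ge0.4\Lambda p\ge p$, the schedule is gradual, and $|H_r|\le r/p$. Since $\Phi<0$, Lemma D.2(c) gives $cr^2\|a\|^2\le|\alpha|r/p$. Hence $p^2\|a\|^2\le C|\alpha|/\Lambda$. As $\Lambda\ge p^{1/4}$, Lemma D.2(b) gives $D_q\le-|\alpha|\le-\tau/\Pi$. Lemma A.1(b) yields $q_t\le\frac12+2\beta$.

This completes the induction. The bound on the loss follows from Lemma D.2(d). The teacher satisfies the condition on $w_0$ by the definition of $\mathcal W$, and the standard bound on spherical caps gives the exceptional fraction $2e^{-p/8}$. ∎
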